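# When Is a Learned Basis Exact? ABLE Layers and Finite-Gap Media

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier layer reproduces constant-coefficient linear dynamics without error. Adaptive Basis Learning (ABLE) adds $M$ learned spatial windows to this layer in order to treat heterogeneous media. We determine the media for which it is then exact.

Let $H=-\Delta+V$, with $V$ real, smooth and periodic, in any dimension. Finitely many windows represent the heat flow of $H$ if and only if $V$ is a sum of one-dimensional finite-gap potentials along mutually orthogonal directions. In that case one explicit positive basis represents every bounded function of $H$, with uniformly controlled multipliers. If the summands have $g_1,\dots,g_r$ open spectral gaps, the least number of windows lies between $\prod_i(g_i+1)^{1/2}$ and $1+\prod_i(4g_i+1)$. For every other medium and every fixed $M$, there is an error floor that no choice of windows, multipliers or number of modes removes. Necessity follows from a rigidity theorem for periodic heat kernels that holds in all dimensions.

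## 1. Introduction

Constant-coefficient linear PDEs explain the design of the Fourier Neural Operator (FNO; Li et al., 2020). Their solution operators are Fourier multipliers, so one basis serves for all times and only the multiplier changes. This fails once the coefficients vary in space.

Zhao and Aviles-Rivero (2026) introduced ABLE, which replaces the modes $e^{ik\cdot x}$ by $\sqrt{p(x,m)}\,e^{ik\cdot x}$, $1\le m\le M$, for a learned density $p$. The resulting layer costs $2M$ Fourier transforms and need not commute with translations. This suggests a question: **which equations are to ABLE what constant-coefficient equations are to FNO?**

The answer is a class known from soliton theory. Our contributions are the following.

- We construct an exact ABLE basis for every orthogonal sum of finite-gap potentials. The same basis serves the heat, wave and Schrödinger flows and the resolvents.
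- We prove that no other real smooth periodic potential has an exact basis, even with discontinuous windows. On $\mathbb R^d$, exactness at one time already forces the conclusion.
- We bound the necessary basis size on both sides by the numbers of open gaps, and obtain an error floor for all other media.
- We extend the classification to variable conductivities, and exhibit steady Darcy problems of arbitrarily high contrast that 26 windows solve exactly.

## 2. Related Work

**Windowed spectral operators.** Sums of products and convolutions are a standard way to approximate spatially varying operators (Demanet and Ying, 2011; Escande and Weiss, 2017). For neural operators there are universal approximation theorems (Kovachki et al., 2021) and perturbative estimates in weakly heterogeneous media (Cai et al., 2026). Zhao and Aviles-Rivero show that ABLE strictly contains FNO. These works do not identify the equations that are represented exactly.

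**Finite formulas for heat kernels.** In one dimension, the diagonal heat coefficients are the Korteweg–de Vries (KdV) densities (McKean and van Moerbeke, 1975). A linear relation among them forces finitely many gaps (Novikov, 1974). Iliev (2005) proved that the off-diagonal heat expansion terminates precisely for the decaying rational KdV potentials. Our formulas allow arbitrary convolution factors and apply to smooth periodic media. They rest on an addition theorem for Bloch functions, in the tradition of Buchstaber and Krichever (1993).

**Finite-gap operators in several dimensions.** Feldman, Knörrer and Trubowitz (1992) proved the closest rigidity result. For real potentials in the plane, an algebraic parametrization of the Bloch spectrum occurs only for perpendicular sums of one-dimensional finite-gap potentials. Nonseparable singular examples exist (Chalykh, Etingof and Oblomkov, 2003).

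We take from Eskin, Ralston and Trubowitz (1984) the idea of following the heat kernel along long lattice vectors. The quadratic expression in Lemma 5 occurs in their second-order invariants. The residue condition in Lemma 6 is the first locus equation of Chalykh, Feigin and Veselov (1999).

**Positioning of this work.** Our rigidity theorem holds in every dimension and for every lattice. It assumes only that certain slices of the heat kernel span a finite-dimensional space, with no algebraic structure or analyticity given in advance. To our knowledge, both this theorem and the exact representation are new. From the ABLE paper we use only the definition of the layer.

## 3. Methodology

**Problem Statement and Preliminaries.** Let $\Lambda\subset\mathbb R^d$ be a lattice, $\mathbb T=\mathbb R^d/\Lambda$, and $\Lambda^*=\{k:k\cdot\Lambda\subset2\pi\mathbb Z\}$. Throughout, $H=-\Delta+V$ with $V$ real, smooth and $\Lambda$-periodic.

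**Definition 1 (Basis and layer).** A *basis of size $M$* consists of measurable $\Lambda$-periodic windows $a_m=\sqrt{p(\cdot,m)}\ge0$ with $\sum_{m=1}^Ma_m^2=1$. A *layer* in this basis is an operator

$$
\mathcal T=\sum_{m,m'=1}^M a_m\,R_{mm'}(D)\,a_{m'},\qquad D=-i\nabla,
$$

on $L^2(\mathbb T)$ or $L^2(\mathbb R^d)$, with bounded measurable multipliers $R_{mm'}$. A layer on $\mathbb T$ is *truncated* if its multipliers have finite support in $\Lambda^*$.

This is the ABLE layer with cross-interactions, which includes the version without them. The basis may depend on the medium in any way, but not on the initial datum.

Any finite family of bounded periodic functions lies in the span of some basis. To see this, shift their real and imaginary parts by constants, adjoin $1$, rescale, and add a normalizing window. Hence linear skip connections, several channels and channel-dependent windows give nothing new beyond a larger $M$.

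**Definition 2 (Orthogonal finite-gap potential).** A real smooth periodic function $v$ on $\mathbb R$ is *finite-gap* if the spectrum of $-\partial^2+v$ on $L^2(\mathbb R)$ has finitely many bounded open gaps. We call $V$ *orthogonal finite-gap* if

$$
V(x)=c+\sum_{i=1}^r v_i(e_i\cdot x),\qquad 0\le r\le d,
$$

where the $e_i$ are orthonormal and $v_i$ is finite-gap with $g_i\ge1$ open gaps.

### 3.1 An Exact Basis for Finite-Gap Media

In one dimension, our windows are the periodic parts of positive Floquet solutions at energies at or below the bottom of the spectrum. We show that the projection onto any Bloch wave can be interpolated from finitely many of these, with coefficients that depend on $x-z$ alone.

**Theorem 1 (Exact representation).** *Let $V$ be orthogonal finite-gap. There are a constant $C$ and a basis of strictly positive real-analytic windows, of size*

$$
M=1+\prod_{i=1}^r(4g_i+1),
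$$

*with the following property. For every bounded Borel function $f$, the operator $f(H)$ is a layer in this basis, both on $\mathbb T$ and on $\mathbb R^d$, and $\sup|R_{mm'}|\le C\sup|f|$. The multipliers of $e^{-tH}$, $t>0$, decay exponentially in $|k|$.* (Proof in Appendix A.1.)

Since the windows are positive, $p$ is a softmax of analytic logits. The bound for $e^{-itH}$ is uniform in $t$, so neither the basis nor the weights grow with the time horizon.

### 3.2 Rigidity of Heat Kernel Slices

The *slice* of a kernel $K$ at offset $h$ is the function $z\mapsto K(z+h,z)$. A convolution has constant slices. At a given offset, the slices of all layers in one basis span at most $M^2$ dimensions (Lemma 1).

Let $K_t$ be the kernel of $e^{-tH}$ on $\mathbb R^d$. The Feynman–Kac formula gives

$$
K_t(z+h,z)=\frac{e^{-|h|^2/4t}}{(4\pi t)^{d/2}}\,\Phi_t(z,h),\qquad
\Phi_t(z,h)=\mathbb E\exp\Big(-t\int_0^1V(z+sh+\sqrt{2t}\,B_s)\,ds\Big),\tag{1}
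$$

where $B$ is a standard Brownian bridge. The function $\Phi_t$ is smooth and even in $\sqrt{2t}$. It therefore has an expansion $\Phi_t\sim\sum_ju_j(z,h)t^j$ as $t\to0$, uniformly in $z$. The $u_j$ are the Hadamard coefficients. Put

$$
\mathcal W_\tau(V)=\operatorname{span}\{\Phi_\tau(\cdot,n):n\in\Lambda\}\quad(\tau>0),\qquad
\mathcal W_0(V)=\operatorname{span}\{u_j(\cdot,n):j\ge0,\ n\in\Lambda\}.
$$

**Theorem 2 (Rigidity).** *If $\dim\mathcal W_\tau(V)<\infty$ for some $\tau\ge0$, then $V$ is orthogonal finite-gap and $\dim\mathcal W_\tau(V)\ge\prod_i(g_i+1)$.* (Proof in Appendices A.3 and A.4.)

### 3.3 Classification of Exact Media

**Theorem 3 (Classification).** *Fix $\tau>0$. The following are equivalent.*

1. *$V$ is orthogonal finite-gap.*
2. *On $\mathbb T$, the operators $e^{-N\tau H}$, $N\ge1$, are layers in one basis.*
3. *On $\mathbb R^d$, the single operator $e^{-\tau H}$ is a layer.*
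4. *There is an $M$ such that, for every $N_0$,*
$$
\inf\ \max_{1\le N\le N_0}\|e^{-N\tau H}-\mathcal T_N\|_{\mathrm{HS}}=0.
$$
*Here the infimum is over bases of size $M$ and truncated layers $\mathcal T_1,\dots,\mathcal T_{N_0}$ on $\mathbb T$ in that basis.*

*In each of 2–4, the least admissible size satisfies*

$$
\prod_i(g_i+1)^{1/2}\le M\le1+\prod_i(4g_i+1).
$$

(Proof in Appendix A.5.)

The Hilbert–Schmidt norm is the root mean square error on white-noise data. Thus, for any other medium and any $M$, some finite rollout has an error bounded away from zero, however many modes are kept and however large the weights are. At $M=1$ the theorem returns the FNO case: $V$ must be constant.

### 3.4 Variable Conductivity

Let $\mathcal L=-\rho^{-1}\nabla\cdot(A\nabla)+q$ have real smooth periodic coefficients, with $\rho>0$ and $A$ symmetric positive definite.

**Corollary 4.** *The operators $e^{-N\tau\mathcal L}$, $N\ge1$, on $\mathbb T$ are layers in one basis if and only if $G=A/\rho$ is constant and*

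$$
q+\rho^{-1/2}\,\nabla\cdot G\nabla\rho^{1/2}
$$

*is orthogonal finite-gap in the coordinates $G^{-1/2}x$.* (Proof in Appendix A.5.)

## 4. Examples and Discussion

**Lamé media.** The potential $v=2\kappa^2\operatorname{sn}^2(\cdot,\kappa)$, $0<\kappa<1$, has one gap, so six windows suffice. For $v(x_1)+v(x_2)$, 26 suffice. If the two directions meet at an oblique angle, no finite number does.

**Trigonometric media.** A nonconstant finite-gap potential has complex poles. Hence no nonconstant trigonometric polynomial has an exact basis, not even $\varepsilon\cos x$.

**Dimension.** For $d=1$, finite-gap potentials are dense in $L^2(\mathbb T)$ (Marchenko and Ostrovskii, 1975), so exact media are dense. For $d\ge2$ they are nowhere dense, because nonzero Fourier coefficients at two oblique frequencies rule out exactness.

**Darcy flow.** By Corollary 4, the transient equation $\partial_tu=\nabla\cdot(a\nabla u)$ has an exact basis only for constant $a$. The steady equation behaves differently. Let $\psi_0>0$ be the ground state of an orthogonal finite-gap $H$, with eigenvalue $\lambda_0$, and put $a=\psi_0^2$. Then

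$$
-\nabla\cdot(a\nabla u)=\psi_0(H-\lambda_0)(\psi_0u).
$$

So $\psi_0^{-1}(H-\lambda_0)^+\psi_0^{-1}$, where $+$ denotes the pseudoinverse, solves the periodic Darcy problem for mean-zero sources. It is a layer: divide the windows $\phi_Q$ of Appendix A.1 by $\psi_0$ before normalizing. For example,

$$
a(x)=\operatorname{dn}^2(x_1,\kappa)\operatorname{dn}^2(x_2,\kappa)
$$

has contrast $(1-\kappa^2)^{-2}$ and is solved exactly with 26 windows for every $\kappa$.

## 5. Conclusion

Learning finitely many windows enlarges the class of exactly represented periodic potentials from the constants to the orthogonal sums of finite-gap potentials. Within this class, the number of open gaps controls the basis size. Outside it, arbitrarily accurate rollouts by a single layer require $M\to\infty$.

## Appendix A. Theorems and Proofs

### Notation and cited results

We write $\langle\cdot\rangle$ for the mean over a period, and give $\mathbb T$ total measure one. Finite-dimensional spaces of functions or sequences are closed under pointwise limits. We use this repeatedly.

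The following facts are classical. In (F1)–(F3), $v$ is real, smooth and periodic on $\mathbb R$. See Gesztesy and Holden (2003, Chapter 1), and Eastham (1973) for Floquet theory.

**(F1)** Suppose $-\partial^2+v$ has spectrum $\Sigma=[E_0,E_1]\cup\dots\cup[E_{2g},\infty)$, with $g$ open gaps. Then $v$ is analytic. There is a monic polynomial $F(x,\lambda)$ of degree $g$ in $\lambda$, with one root in the closure of each gap, such that

$$
\tfrac12FF''-\tfrac14F'^2-(v-\lambda)F^2=Y(\lambda):=\prod_{j=0}^{2g}(\lambda-E_j).\tag{2}
$$

The coefficients of $F$ are real differential polynomials in $v$.

**(F2)** (Its and Matveev, 1975.) Such a $v$ equals $c-2(\log\Theta)''$, with $\Theta$ entire of order at most two. Consequently, a real primitive of a nonconstant finite-gap $v$ is meromorphic on $\mathbb C$. Its poles are simple, nonreal and symmetric under conjugation, and have negative residues. There is at least one pole, since otherwise $\log\Theta$ would be a polynomial of degree at most two.

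**(F3)** Let $\langle v\rangle=0$, and let $\mathcal G$ be the Green function of $-\partial^2+v$. In a half-plane $\operatorname{Im}\zeta\ge\eta_0$, for every positive period $n$,

$$
-2i\zeta\,\mathcal G(z+n,z;\zeta^2)=e^{ink(\zeta)}\Gamma(z,\zeta),\qquad
k(\zeta)=\zeta+O(|\zeta|^{-2}),\qquad
\Gamma\sim\sum_{j\ge0}\gamma_j(z)\zeta^{-2j},
$$

uniformly in $z$ as $|\zeta|\to\infty$. This is the WKB expansion of the Floquet solutions. The functions $\gamma_0=1,\ \gamma_1=v/2,\dots$ are the KdV densities. If $\gamma_0,\dots,\gamma_{j+1}$ are linearly dependent, then $v$ has at most $j$ open gaps (Novikov, 1974).

**(F4)** (Hadamard parametrix; Hörmander, 1985, §17.4.) For $t>0$, the kernel $\mathcal E$ of $\sin(t\sqrt H)/\sqrt H$ on $\mathbb R^d$ is supported in $|x-z|\le t$, and

$$
\mathcal E(t,z+h,z)\sim\sum_jc_j\,u_j(z,h)\,\chi_+^{\,j+(1-d)/2}(t^2-|h|^2),\qquad c_j\ne0.
$$

Here $\chi_+^\alpha(s)=s_+^\alpha/\alpha!$, continued analytically in $\alpha$. The remainder has any prescribed number of continuous derivatives once enough terms are kept. The $u_j$ are those of Section 3.2, since both families solve $ju_j+h\cdot\nabla_hu_j=(\Delta_h-V(z+h))u_{j-1}$ with $u_0=1$.

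### Roadmap of the proofs

Section A.1 constructs the basis. Section A.2 shows that representability bounds the dimension of the slices. Section A.3 reduces $V$ to finitely many finite-gap summands, and Section A.4 proves that their directions are orthogonal. Section A.5 combines these results.

### A.1 Construction of the basis

*Proof of Theorem 1.* We begin with one potential $v$ of period $\omega$, as in (F1).

**Step 1: Bloch functions.** Write $P=(\lambda,y)$ for a point of the curve $y^2=Y(\lambda)$, and $P^*=(\lambda,-y)$. For real $\lambda$ outside the closures of the gaps, and for large complex $\lambda$, put

$$
k(P)=y\langle1/F\rangle,\qquad
\phi_P(x)=\Big(\frac{F(x,\lambda)}{\langle F\rangle}\Big)^{1/2}
\exp\Big(iy\int_0^x\big(1/F-\langle1/F\rangle\big)\Big).
$$

The function $\phi_P$ is periodic and tends to $1$ as $|\lambda|\to\infty$. The logarithmic derivative of $e^{ik(P)x}\phi_P$ is $(F'/2+iy)/F$. By (2), this function solves $-\psi''+v\psi=\lambda\psi$.

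For arbitrary $P$, let $\Psi_P(\cdot,z)$ be the solution whose value and derivative at $z$ are $F(z,\lambda)$ and $F'(z,\lambda)/2+iy$. It is affine in $y$, with coefficients entire in $\lambda$. Wherever $\phi_P$ is defined, comparison of initial data gives

$$
\Psi_P(x,z)=\langle F\rangle\, e^{ik(P)(x-z)}\phi_P(x)\phi_{P^*}(z).
$$

**Step 2: Interpolation.** Fix real $z,s,h$. The exponentials cancel in the product

$$
J(P)=\Psi_P(z+h,z)\Psi_{P^*}(s+h,s)
=\langle F\rangle^2\phi_P(z+h)\phi_{P^*}(z)\phi_{P^*}(s+h)\phi_P(s).
$$

Thus $J=O(|\lambda|^{2g})$ on both sheets. Write $J=J_0(\lambda)+yJ_1(\lambda)$ with $J_0,J_1$ entire. By Liouville's theorem they are polynomials, of degrees at most $2g$ and $g-1$.

Let $\mathcal N$ consist of $(E_0,0)$ and the two points over each of $E_0-1,\dots,E_0-2g$. It has $4g+1$ elements and is stable under $*$. For $Q\in\mathcal N$ the number $iy$ is real, so $\phi_Q>0$. Lagrange interpolation of $J_0$ at these $2g+1$ energies, and of $J_1$ at $g$ of those below $E_0$, gives

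$$
J(P)=\sum_{Q\in\mathcal N}I_Q(P)J(Q),\qquad|I_Q(P)|\le C(1+|\lambda|)^{2g}.\tag{3}
$$

The coefficients $I_Q$ do not depend on $z,s,h$.

For $\lambda\in\Sigma$, the function $F(\cdot,\lambda)$ does not change sign. It is not identically zero, since (2) would then give $Y$ a double root. Hence $|\langle F\rangle|\ge c(1+|\lambda|)^g$ on $\Sigma$. The coefficients

$$
\tilde I_Q(P)=I_Q(P)\,\langle F(\cdot,\lambda_Q)\rangle^2/\langle F(\cdot,\lambda)\rangle^2
$$

are therefore bounded over $\Sigma$.

Let $\lambda$ be interior to $\Sigma$, so that $\phi_{P^*}=\overline{\phi_P}$. Multiply (3) by $\phi_P(s+h)\overline{\phi_P(s)}$ and average over $s$. This gives

$$
\phi_P(x)\overline{\phi_P(z)}=\sum_{Q\in\mathcal N}c_Q(x-z,P)\,\phi_Q(x)\phi_{Q^*}(z),\tag{4}
$$

where

$$
c_Q(h,P)=\tilde I_Q(P)\,
\frac{\big\langle(\phi_P\phi_{Q^*})(\cdot+h)\;\overline{\phi_P}\,\phi_Q\big\rangle}
{\big\langle|\phi_P|^2(\cdot+h)\;|\phi_P|^2\big\rangle}.
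$$

**Step 3: Uniform bounds.** The function $|\phi_P|^2=F/\langle F\rangle$ extends continuously to $\lambda\in\Sigma\cup\{\infty\}$. For each such $\lambda$ it is analytic, nonnegative and not identically zero. By compactness, the denominator of $c_Q$ is bounded away from zero, uniformly in $\lambda$ and in $h$ in a thin complex strip.

The $\phi_P$ are also uniformly bounded and holomorphic in a strip. For large $\lambda$ this follows from their formula. For bounded $\lambda$, the function $e^{ikx}\phi_P$ has mean square one and solves a linear ODE with bounded holomorphic coefficients. Moreover $k$ is bounded there, because $|k(P)|$ is the rotation number at $\lambda$.

The Fourier coefficients of $c_Q(\cdot,P)$ consequently satisfy

$$
|\hat c_Q(l,P)|\le Ce^{-c|l|},\qquad l\in(2\pi/\omega)\mathbb Z,\tag{5}
$$

uniformly in $P$.

By Floquet theory, $P\mapsto k(P)$ identifies the points over the interior of $\Sigma$ with $\mathbb R$ minus a finite subset of $(\pi/\omega)\mathbb Z$. We use $k$ as the label, and note that $\lambda(k)=k^2+O(1)$. For $\theta\notin(\pi/\omega)\mathbb Z$, the functions $e^{ikx}\phi_k$ with $k\in\theta+(2\pi/\omega)\mathbb Z$ form an orthonormal eigenbasis at quasimomentum $\theta$.

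At the finitely many omitted values of $k$, define $\lambda$, $\phi_k$ and $c_Q$ as limits along $k+\epsilon_n$. By Montel's theorem one sequence $\epsilon_n\downarrow0$ works for all of them. Relations (4) and (5) and orthonormality pass to the limit. So does completeness, since the eigenvalues, counted with multiplicity, are continuous in $\theta$.

**Step 4: Summation in dimension $d$.** Each summand $v_i(e_i\cdot x)$ is $\Lambda$-periodic. Indeed, its increment under a lattice translation is constant by separation of variables, and zero by boundedness. Thus $e_i\cdot\Lambda=\omega_i\mathbb Z$ for a period $\omega_i$ of $v_i$, and

$$
\Lambda_0=\bigoplus_i(2\pi/\omega_i)\mathbb Z\,e_i\subset\Lambda^*.
$$

Put $\psi_k(x)=e^{ik\cdot x}\prod_i\phi^{(i)}_{k\cdot e_i}(e_i\cdot x)$. It is an eigenfunction of $H$ with eigenvalue $\lambda(k)=|k|^2+O(1)$. As $k$ runs over a coset of $\Lambda_0$, the $\psi_k$ are orthonormal and have the same closed span as the $e^{ik\cdot x}$. Hence $(\psi_k)_{k\in\theta+\Lambda^*}$ is an orthonormal eigenbasis at each quasimomentum $\theta$.

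Multiply the identities (4) over $i$, and let $Q$ now range over $\prod_i\mathcal N_i$. The projection onto $\psi_k$ becomes $\sum_Q\phi_Q\,\hat c_Q(D-k,k)\,\phi_{Q^*}$, where $\hat c_Q(\cdot,k)$ is supported in $\Lambda_0$ and satisfies (5). Summing over $k$ gives

$$
f(H)=\sum_Q\phi_Q\,R_Q(D)\,\phi_{Q^*},\qquad
R_Q(\xi)=\sum_{l\in\Lambda_0}f\big(\lambda(\xi-l)\big)\,\hat c_Q(l,\xi-l).\tag{6}
$$

To justify the sum, note that by (5) the multipliers of the partial sums converge boundedly and pointwise. The corresponding operators therefore converge strongly.

Formula (6) holds at every quasimomentum, hence on $\mathbb T$ and on $\mathbb R^d$. Both multiplier estimates follow from (5). Finally, for small $\epsilon>0$, take as windows the functions $\epsilon\phi_Q$ together with $(1-\epsilon^2\sum_Q\phi_Q^2)^{1/2}$. ∎

### A.2 Slices of a layer

For a truncated layer, the slice at $h$ is visibly a combination of the $M^2$ functions $a_m(\cdot+h)a_{m'}$. The next lemma handles rough windows together with untruncated multipliers.

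**Lemma 1.** *Fix a basis of size $M$ and $h\in\mathbb T$. The slices at $h$ of all layers on $\mathbb T$ in this basis that have continuous kernels span at most $M^2$ dimensions.*

*Proof.* For a bounded operator $\mathcal T$ and $j\in\Lambda^*$, define the distribution

$$
\mathcal T^{[j]}(h)=\sum_{k\in\Lambda^*}\big(\mathcal Te^{i(k-j)\cdot x},e^{ik\cdot x}\big)_{L^2}\,e^{ik\cdot h}.
$$

If $\mathcal T$ has a continuous kernel, this is the $j$th Fourier coefficient of its slice at $h$. For a layer, computing matrix entries gives

$$
\mathcal T^{[j]}=\sum_\mu b_\mu^j\,r_\mu,\qquad
b^j_\mu(h)=\sum_l\hat a_m(l)\,\hat a_{m'}(j-l)\,e^{il\cdot h},
$$

where $\mu=(m,m')$ and $\hat r_\mu=R_\mu$. By Cauchy–Schwarz, $b^j_\mu$ lies in the Wiener algebra of absolutely convergent Fourier series. Distributions with bounded Fourier coefficients form a module over this algebra, so the products below are defined and associative.

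Suppose the conclusion fails at some offset. By continuity it fails on an open set $O$. Let $\varrho\le M^2$ be the largest rank on $O$ of the matrix $(b^j_\mu(h))_{\mu,j}$. Choose a point $h_0\in O$ and a minor of size $\varrho$, with columns $j_1,\dots,j_\varrho$, that is nonzero at $h_0$.

Border this minor by an arbitrary column $j_0$ and row $\mu$, and expand along that row. We obtain cofactors $\Delta_s$ in the Wiener algebra, independent of $\mu$, with

$$
\sum_{s=0}^{\varrho}\Delta_sb_\mu^{j_s}=0\ \text{ on }O,\qquad\Delta_0(h_0)\ne0.
$$

Take a smooth cutoff $\chi$ supported in $O$ with $\chi(h_0)=1$. Then $\sum_s\chi\Delta_s\mathcal T^{[j_s]}=0$ for every layer. For continuous kernels we may evaluate at $h_0$. Every Fourier coefficient of the slice is then a fixed linear combination of $\varrho$ of them. This contradicts $h_0\in O$. ∎

**Lemma 2.** *Suppose that for every $h$, the slices at $h$ of the operators $e^{-N\tau H}$ on $\mathbb T$, $N\ge1$, span a space $W_h$ of dimension at most $M^2$. Then $\dim\mathcal W_0(V)\le M^2$.*

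*Proof.* Let $\ell$ be a bounded functional on $C(\mathbb T)$ that vanishes on $W_h$. Let $\pi_\lambda$ be the slice at $h$ of the eigenprojection for $\lambda$. Then

$$
\sum_\lambda e^{-N\tau\lambda}\ell(\pi_\lambda)=0\qquad(N\ge1),
$$

with absolute convergence. The lowest nonzero term would dominate as $N\to\infty$. Hence $\ell(\pi_\lambda)=0$ for every $\lambda$.

It follows that $\ell$ annihilates the slice of the wave kernel on $\mathbb T$, as a distribution in $t>0$. That slice is a constant multiple of the locally finite sum $\sum_n\mathcal E(t,z+h+n,z)$.

Choose $h\in\mathbb R^d$ so that the numbers $|h+n|$, $n\in\Lambda$, are positive and distinct. Near $t=|h+n|$, only the $n$th term is singular. The terms of its expansion (F4) have singularities of strictly decreasing strength. Thus $\ell(u_j(\cdot,h+n))=0$ for all $j$.

So $u_j(\cdot,h+n)\in W_h$ for all $j$ and $n$. The admissible $h$ are dense, and linear dependence survives the limit $h\to0$. ∎

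### A.3 Directional potentials

In Sections A.3 and A.4 we assume $\dim\mathcal W_\tau(V)<\infty$. Subtracting a constant from $V$ does not change this space, so we also assume $\langle V\rangle=0$. For a subspace $L$ spanned by vectors of $\Lambda^*$, put

$$
V_L=\sum_{k\in L\cap\Lambda^*}\hat V(k)e^{ik\cdot x}.
$$

**Lemma 3.** *$\mathcal W_\tau(V_L)\subset\mathcal W_\tau(V)$.*

*Proof.* By iteration, it suffices to treat $L=\nu^\perp$ with $\nu\in\Lambda$. Let $\xi$ be a continuous path, $\beta$ a continuous function and $\alpha$ a multi-index. Fourier expansion and the Riemann–Lebesgue lemma give

$$
\int_0^1\beta(s)\,\partial^\alpha V(\xi(s)+Ns\nu)\,ds\longrightarrow
\int_0^1\beta(s)\,\partial^\alpha V_L(\xi(s))\,ds\qquad(N\to\infty).
$$

By (1) and dominated convergence, $\Phi_\tau[V](z,n+N\nu)\to\Phi_\tau[V_L](z,n)$ for $\tau>0$.

The coefficient $u_j(z,h)$ is the expectation of a fixed polynomial in the integrals $\int_0^1B_s^\alpha\,\partial^\alpha V(z+sh)\,ds$. The same convergence therefore holds for $u_j$. ∎

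**Lemma 4.** *Suppose $V=\sum_{i=1}^rv_i(e_i\cdot x)$, with orthonormal $e_i$ and nonconstant periodic $v_i$ of mean zero. Then $\mathcal W_\tau(V)$ contains every product $\prod_i\gamma^{(i)}_{j_i}(e_i\cdot x)$ of KdV densities of the $v_i$.*

*Proof.* First work in one dimension, with $n$ a positive period. Write $e^{-tH}$ as a resolvent integral over the parabola $\lambda=\zeta^2$, $\operatorname{Im}\zeta=n/2t$. When $n/2t$ is large, (F3) gives

$$
K_t(z+n,z)=\frac1{2\pi}\int e^{-t\zeta^2+ink(\zeta)}\,\Gamma(z,\zeta)\,d\zeta.
$$

Completing the square, with $\xi$ a standard normal variable, yields

$$
\Phi_t(z,n)=\mathbb E\big[e^{in(k(\zeta)-\zeta)}\Gamma(z,\zeta)\big],\qquad
\zeta=\frac{in}{2t}+\frac{\xi}{\sqrt{2t}}.\tag{7}
$$

In dimension $d$, let $n\in\Lambda$ have all $n_i=e_i\cdot n>0$. Orthogonal components of $B$ are independent, so $\Phi_t(z,n)$ is the product of $r$ expressions (7).

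Suppose a bounded functional $\ell$ vanishes on $\mathcal W_\tau(V)$ but not on all the products. Let $j$ be the least total index of a product on which it does not vanish, and put

$$
\mathcal P(n)=\sum_{j_1+\dots+j_r=j}\ell\Big(\prod_i\gamma^{(i)}_{j_i}\Big)\prod_in_i^{-2j_i}.
$$

This is a nonzero homogeneous Laurent polynomial. Since lattice directions are dense, we can choose $n$ as above with $\mathcal P(n)\ne0$.

Apply (7) at $Nn$. If $\tau>0$, take $t=\tau$ and $N\to\infty$. If $\tau=0$, take $N=1$ and $t\to0$. In both cases $\epsilon=2t/N\to0$, and

$$
\epsilon\zeta_i\to\sqrt{-1}\,n_i,\qquad|\epsilon\zeta_i|\ge n_i,\qquad
Nn_i\big(k(\zeta_i)-\zeta_i\big)=O(t^2/N).
$$

By dominated convergence,

$$
\epsilon^{-2j}\ell(\Phi_t(\cdot,Nn))\to(-1)^j\mathcal P(n)\ne0.
$$

But $\ell(\Phi_t(\cdot,Nn))$ is zero in the first case and vanishes to infinite order in the second. This is a contradiction. ∎

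Apply Lemmas 3 and 4 to each line $L$ with $V_L\ne0$. All KdV densities of $V_L$ lie in $\mathcal W_\tau(V)$, so $V_L$ is finite-gap by (F3). In particular $V_L=2\gamma_1\in\mathcal W_\tau(V)$. Different lines give functions orthogonal in $L^2$, so only finitely many occur. We have shown that

$$
V(x)=\sum_{i=1}^rv_i(e_i\cdot x),\tag{8}
$$

with pairwise nonparallel unit vectors $e_i$ and nonconstant finite-gap $v_i$ of mean zero.

### A.4 Orthogonality of the directions

Any two of the $e_i$ span a plane $L$ to which Lemma 3 applies. The function $V_L$ depends only on the orthogonal projection to $L$. This projection takes $\Lambda$ to a lattice and $B$ to a planar bridge. To prove orthogonality we may therefore assume $d=2$.

Let $w_i$ be the mean-zero primitive of $v_i$, and put

$$
Z(x)=\sum_{i<j}\frac{e_i\cdot e_j}{\det(e_i,e_j)^2}\,w_i(e_i\cdot x)\,w_j(e_j\cdot x).
$$

This function does not depend on the orientations chosen for the $e_i$ in (8).

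**Lemma 5.** *The Fourier coefficients of $Z$ are supported on finitely many lines through the origin.*

*Proof.* Let $\mathcal U=\bigcup_i\mathbb Re_i$. Take $\nu\in\Lambda$ with $\nu\cdot e_i\ne0$ for all $i$. Then $|b\cdot\nu|\ge2\pi$ whenever $\hat V(b)\ne0$, and $\int_0^1V(x+s\nu)\,ds=0$ for all $x$. Sums over $b,c$ below run over the support of $\hat V$. For $k\in\Lambda^*\setminus\mathcal U$, put

$$
S_\nu(k)=\mathbf 1_{k\cdot\nu=0}\sum_{b+c=k}\frac{b\cdot c}{(b\cdot\nu)^2}\,\hat V(b)\hat V(c).
$$

Write $X=\int_0^1V(z+Ns\nu+\sqrt{2t}\,B_s)\,ds$. For bounded $t$,

$$
\Phi_t(z,N\nu)=1-t\,\mathbb EX+\tfrac12t^2\,\mathbb EX^2+O(t^3\,\mathbb E|X|^3).\tag{9}
$$

The first two terms have Fourier support in $\mathcal U$. With $\sigma(s,s')=\min(s,s')-ss'$, the next term is given by

$$
\mathbb EX^2=\sum_{b,c}\hat V(b)\hat V(c)\,e^{i(b+c)\cdot z}I_{bc},\qquad
I_{bc}=\int_0^1\!\!\int_0^1e^{iN(s\,b\cdot\nu+s'c\cdot\nu)}\,\Omega\,ds\,ds',
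$$

$$
\Omega=\exp\big(-t\big[|b|^2\sigma(s,s)+|c|^2\sigma(s',s')+2\,b\cdot c\,\sigma(s,s')\big]\big)\le1.
$$

The function $\Omega$ is continuous and periodic in each variable. Since $\partial_s\partial_{s'}\sigma=\delta(s-s')-1$,

$$
\partial_s\partial_{s'}\Omega=-2t\,(b\cdot c)\,e^{-t|b+c|^2s(1-s)}\,\delta(s-s')+\Omega_1,
$$

where $\Omega_1$ is a function bounded by $C(1+|b|+|c|)^4$. Integration by parts in both variables gives

$$
N^2I_{bc}=-\frac1{(b\cdot\nu)(c\cdot\nu)}\iint e^{iN(s\,b\cdot\nu+s'c\cdot\nu)}\,\partial_s\partial_{s'}\Omega.\tag{10}
$$

In particular $\mathbb EX^2=O(N^{-2})$, uniformly in $z$.

To bound the remainder, freeze $B$ on each interval $[l/N,(l+1)/N]$. The resulting integral is zero, so

$$
|X|\le\sqrt{2t}\,\|\nabla V\|_\infty\sup_{|s-s'|\le1/N}|B_s-B_{s'}|.\tag{11}
$$

*Case $\tau>0$.* Take $t=\tau$ and $N\to\infty$. By (11) and Gaussian tail bounds, $\mathbb P(|X|>N^{-1/4})$ decays faster than any power of $N$. Hence

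$$
\mathbb E|X|^3\le N^{-1/4}\,\mathbb EX^2+O(N^{-3})=o(N^{-2}).
$$

In (10), the Riemann–Lebesgue lemma removes the contribution of $\Omega_1$. It also removes the diagonal term unless $(b+c)\cdot\nu=0$. For $k\notin\mathcal U$ we obtain

$$
N^2\,\widehat{\Phi_\tau(\cdot,N\nu)}(k)\longrightarrow-\tau^3S_\nu(k)\int_0^1e^{-\tau|k|^2s(1-s)}\,ds.
$$

*Case $\tau=0$.* Take $N=1$ and $t\to0$. By (11), $\mathbb E|X|^3=O(t^{3/2})$. Expanding $\Omega$ gives

$$
I_{bc}=-2t\,\frac{b\cdot c}{(b\cdot\nu)^2}\,\mathbf 1_{(b+c)\cdot\nu=0}+O\big(t^2(|b|+|c|)^4\big).
$$

Comparing coefficients of $t^3$ in (9) yields $\widehat{u_3(\cdot,\nu)}(k)=-S_\nu(k)$ for $k\notin\mathcal U$.

In either case, restrict the Fourier sequences of elements of $\mathcal W_\tau(V)$ to $\Lambda^*\setminus\mathcal U$. The resulting finite-dimensional space contains, for each $\nu$, a sequence with the same support as $S_\nu$. Nonparallel vectors $\nu$ give disjoint supports. So $S_\nu=0$ for all but finitely many directions.

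It remains to relate $S_\nu$ to $Z$. Let $k\perp\nu$ be nonzero, and let $k=b+c$ with $b=\beta e_i$ and $c=\beta'e_j$. Then $i\ne j$, and

$$
|b\cdot\nu|=\frac{|\nu|}{|k|}\,|\beta\beta'\det(e_i,e_j)|.
$$

Substitution gives $S_\nu(k)=-2|k|^2|\nu|^{-2}\hat Z(k)$. Every $k\in\Lambda^*\setminus\mathcal U$ is orthogonal to an admissible $\nu$, so the lemma follows. ∎

The conclusion of Lemma 5 does not by itself imply orthogonality. Three complex Lamé potentials at angles of $120^\circ$ satisfy it, by the addition theorem for the Weierstrass zeta function. The next lemma uses the fact that $V$ is real.

**Lemma 6.** *The vectors $e_i$ are pairwise orthogonal.*

*Proof.* By (F2) and periodicity, the poles of $w_j$ attain a least distance $\delta_j>0$ from the real axis, on both sides of it. Suppose the lemma fails. Among the indices belonging to a nonorthogonal pair, choose $i$ with the least $\delta_i$.

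Use coordinates $x=se_i+ye_i^\perp$. Orient the other vectors as $e_j=(\cos\theta_j,\sin\theta_j)$, with $0<\theta_j<\pi$. The set $\mathcal J=\{j\ne i:\cos\theta_j\ne0\}$ is nonempty, and $\delta_j\ge\delta_i$ on it. Choose a pole $s_0$ of $w_i$ with $\operatorname{Im}s_0=\delta_i$, and put

$$
\mathcal A(y)=\sum_{j\in\mathcal J}\frac{\cos\theta_j}{\sin^2\theta_j}\,w_j(s_0\cos\theta_j+y\sin\theta_j).
$$

By Lemma 5, $Z$ is annihilated by an operator $\partial_y\prod_{l=1}^q(\partial_s+c_l\partial_y)$. This identity extends meromorphically to $\mathbb C^2$. Near $(s_0,y)$, for $y$ outside a discrete set,

$$
Z=\frac{(\operatorname{Res}_{s_0}w_i)\,\mathcal A(y)}{s-s_0}+\text{holomorphic}.
$$

After applying the operator, the coefficient of $(s-s_0)^{-q-1}$ is a nonzero multiple of $\mathcal A'(y)$. Hence $\mathcal A$ is constant.

By (F2), every residue of the $j$th term of $\mathcal A$ has the sign of $-\cos\theta_j$. Since the poles cancel, each pole of any term is a pole both of a term with $\cos\theta_j>0$ and of a term with $\cos\theta_j<0$.

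No term has a real pole. The poles of the $j$th term nearest the real axis lie at height $y_j^+$ above it and depth $y_j^-$ below it, where

$$
y_j^\pm=\frac{\delta_j\mp\delta_i\cos\theta_j}{\sin\theta_j}>0.
$$

Put $y^\pm=\min_{j\in\mathcal J}y_j^\pm$. A pole at height $y^+$ belongs to some term with $\cos\theta_j<0$. For that term,

$$
y^-\le y_j^-<y_j^+=y^+.
$$

A pole at depth $y^-$ belongs to some term with $\cos\theta_j>0$. For that term,

$$
y^+\le y_j^+<y_j^-=y^-.
$$

These two inequalities contradict each other. ∎

*Proof of Theorem 2.* By (8) and Lemma 6, $V$ is orthogonal finite-gap. By (F3), the densities $\gamma_0^{(i)},\dots,\gamma_{g_i}^{(i)}$ are linearly independent for each $i$. Their $\prod_i(g_i+1)$ products are therefore independent, and they lie in $\mathcal W_\tau(V)$ by Lemma 4. ∎

### A.5 The classification

*Proof of Theorem 3.* By Theorem 1, statement 1 implies statements 2 and 3, with the stated upper bound. It also implies statement 4, because the heat multipliers decay exponentially and their truncations converge in Hilbert–Schmidt norm.

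For the converses and the lower bound, Theorem 2 reduces the task to showing $\dim\mathcal W_0(V)\le M^2$ or $\dim\mathcal W_\tau(V)\le M^2$.

*Statement 2.* Apply Lemmas 1 and 2.

*Statement 3.* Take the Floquet decomposition. For almost every $\theta$, the operator on $\mathbb T$ with kernel

$$
\sum_{n\in\Lambda}K_\tau(x+n,z)\,e^{-i\theta\cdot(x+n-z)}
$$

is a layer in the given basis. Its multipliers are a constant times $R_{mm'}(\theta+\cdot)$. By Lemma 1 at $h=0$, the functions $\sum_ne^{-i\theta\cdot n}K_\tau(\cdot+n,\cdot)$ lie, for almost every $\theta$, in one space of dimension at most $M^2$. So do their Fourier coefficients in $\theta$, which span $\mathcal W_\tau(V)$.

*Statement 4.* Fix $N_0$ and take a minimizing sequence. Along a subsequence, the slices of the approximating layers converge in $L^2$ for almost every $h$. At each stage they span at most $M^2$ dimensions. The same is thus true of the slices of $e^{-\tau H},\dots,e^{-N_0\tau H}$ for almost every $h$, and for every $h$ by continuity. Since $N_0$ is arbitrary, Lemma 2 applies. ∎

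*Proof of Corollary 4.* Suppose a basis of size $M$ exists. Lemma 1 and the first paragraph of the proof of Lemma 2 apply to $\mathcal L$. They show that the slices at $h$ of its heat kernels $K_t^{\mathcal L}$, over all $t>0$, span at most $M^2$ dimensions. Hence, for any points $z_0,\dots,z_{M^2}$, the functions $t\mapsto K^{\mathcal L}_t(z_i+h,z_i)$ are linearly dependent.

Varadhan's formula (1967) states that

$$
-4t\log K^{\mathcal L}_t(x,z)\to\operatorname{dist}(x,z)^2\qquad(t\to0),
$$

where the distance is that of the metric $\rho A^{-1}$. Functions with distinct exponential rates are linearly independent. Thus $\operatorname{dist}(z+h,z)$ takes at most $M^2$ values as $z$ varies, and is constant by continuity. Letting $h\to0$ shows that $G=A/\rho$ is constant.

When $G$ is constant,

$$
\rho^{1/2}\mathcal L\rho^{-1/2}=-\nabla\cdot G\nabla+q+\rho^{-1/2}\,\nabla\cdot G\nabla\rho^{1/2}.
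$$

By the remark after Definition 1, conjugation by $\rho^{\pm1/2}$ preserves the existence of a finite exact basis. So does a linear change of coordinates. Theorem 3 now gives both implications. ∎

## Appendix B. Limitations

The results concern one linear layer whose windows do not depend on the initial datum. They give no lower bound for deep nonlinear networks. The error floor is proved positive, but its dependence on $M$ is not estimated, and the two bounds on the basis size do not match. We do not classify single time steps on the torus, single resolvents, or complex potentials. In particular, the steady Darcy examples give a sufficient condition only.
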